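# True Negatives Teach CLIP the Class Prior: Bayes Consistency and the Choice of Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimizer of the CLIP loss ranks labels by likelihood ratio and ignores how common they are. A recent objective for fine-grained tasks deletes the negatives that share the positive's label, and replaces $\log(1+t)$ in InfoNCE by a concave function $g$. We ask which classifier this objective learns when an image does not determine its label, and find that the deletion makes the model learn the class prior. As the batch grows, the zero-shot error tends to the Bayes error on every distribution if and only if $g(t^2)/g(t)\to1$. For $g(t)=t/(1+t)$, with $K$ classes and labeled batches of size $B$, every top-$r$ error is within $K/(B-1)$ of optimal, and no $g$ can guarantee less than $\min\{1,(K-1)/(B-1)\}$. For the logarithm, the limiting worst case is exactly twice the Bayes error. Adding the original CLIP loss reverses the comparison between these two functions.

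## 1 INTRODUCTION

CLIP (Radford et al., 2021) classifies an image by scoring it against one prompt per class. When there are few classes, as in counting, many negatives in a training batch have the same label as the positive. The paper *Improved CLIP Training Objective on Fine-Grained Tasks*, cited below as [FG], reads labels from caption keywords and masks these false negatives. It also allows a general concave outer function $g$, with main examples
$$g_1(t)=\log(1+t),\qquad g_2(t)=\frac{t}{1+t}.$$
Its guarantee requires nearly separable classes, and it leaves the choice of $g$ to validation.

However, the keywords in that paper are ambiguous: a caption containing "two" need not describe two objects. An image therefore has a posterior distribution over keywords, and the natural benchmark is the Bayes error. **For which $g$ does training on true negatives produce the Bayes classifier?**

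One might expect the answer to be none. CLIP learns the posterior divided by the prior, at every batch size, and the masked loss contains no term that restores the prior. But a class is masked only when it is the positive's class, and this dependence changes the minimizer.

**Our Contributions:** We assume no separability, margin or bound on within-class variance.

- We characterize the Bayes consistent functions in the entire family of [FG] by the condition $g(t^2)/g(t)\to1$. Every other $g$ can rank all classes of an image in exactly the wrong order.
- We prove finite-batch bounds for $g_1$ and $g_2$. The bound for $g_2$ is minimax optimal over the family, up to replacing $K$ by $K-1$. Neither the mask nor $g_2$ is consistent without the other.
- For functions of logarithmic type, we find the limiting classifier and its exact worst-case ratio to the Bayes error. For $g(t)=(\log t)^a$ with $0<a\le1$, this ratio is $2^a$.
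- When the loss is added to CLIP's with a fixed weight, $g_1$ keeps a constant-factor guarantee and $g_2$ loses it.

**Organization:** Section 2 discusses earlier work and Section 3 gives the setting. Section 4 contains the main theorems, Section 5 gives examples and lower bounds, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 RELATED WORK

**Theory of Zero-Shot Transfer** Chen et al. (2023) and [FG] bound top-$r$ error under completeness assumptions. InfoNCE is minimized by pointwise mutual information (van den Oord et al., 2018), and Oko et al. (2025) recover the label posterior by adding the log prior at test time. Li et al. (2026) prove consistency for a retrieval criterion when the negative distribution is determined by the anchor.

In our setting, the negatives depend on the positive's label, which the anchor does not determine. The minimizer is no longer a density ratio, and we use no test-time correction.

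**Removing False Negatives** Luthra et al. (2025) and Nguyen et al. (2026) describe the geometry of optimal embeddings for losses with other-class negatives. Closest to our question, Rawat et al. (2021) relate sampled softmax with the positive class excluded to margin losses for imbalanced data. They argue that in-batch negatives, averaged inside the logarithm, favor rare classes.

Here the negatives are summed, so the implicit margin grows with the batch. We analyze the random batch exactly, for general $g$, and compare with the Bayes error.

**Consistency of Surrogate Losses** The Crammer–Singer hinge loss is consistent when one class has posterior above $1/2$, and can fail otherwise (Zhang, 2004; Liu, 2007). Our threshold for $g_1$ is an analogue of this fact. The function $g_2$ gives the mean absolute error of a softmax, up to a factor of two; Ghosh et al. (2017) studied its robustness.

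Our proofs borrow three devices. Replacing a class by a random representative follows Awasthi et al. (2022). We also use the exponential-clock form of the Plackett–Luce model (Plackett, 1975), and the classical device of touching a graph with a sliding parabola.

## 3 PRELIMINARIES

**Notations** We write $[K]=\{1,\dots,K\}$ with $K\ge2$. The batch size is $B\ge2$, and $n=B-1$. For a score function $f$ and temperature $\tau$, put $s(x,y)=e^{f(x,y)/\tau}$.

### 3.1 Data Distribution

**Assumption 3.1.** *The label $\ell\in\{0\}\cup[K]$ is a function of the caption $y$, with $0$ meaning that no keyword is present. For $k\in[K]$, we have $p_k=\Pr[\ell=k]>0$. Given $\ell=k$, the caption has law $\nu_k$ and is independent of the image $x$.*

This is the model of [FG] with labels obtained by keyword matching. Let $\lambda=\sum_kp_k$ be the labeled fraction, and let $w_k(x)=\Pr[\ell=k\mid x,\ell\ne0]$. Expectations over an anchor or test image are conditional on $\ell\neq0$. Since $\mathbb E w_k=p_k/\lambda$,
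$$\mathbb E\sum_k\frac{w_k}{np_k}=\frac K{\lambda n}.\tag{1}$$

At test time, we draw independent prompts $y_k\sim\nu_k$ and rank the classes by $f(x,y_k)$, breaking ties by index. Let $R_r(f)$ be the top-$r$ error. The Bayes error is $R_r^*=1-\mathbb E\sum_{i\le r}w_{(i)}$, where $w_{(1)}\ge w_{(2)}\ge\cdots$ are the sorted posteriors.

### 3.2 Learning via Contrastive Loss

Call $g$ *admissible* if it is concave, nondecreasing, not identically zero, and satisfies $0\le g(t)\le t$. Such a function is continuous, subadditive and positive on $(0,\infty)$. The population loss of [FG], divided by $\lambda$, is
$$L_g(f)=\mathbb E\left[g\left(\frac{\sum_{j=2}^B\mathbb 1(\ell_j\notin\{0,\ell_1\})\,s(x_1,y_j)}{s(x_1,y_1)}\right)\,\middle|\,\ell_1\ne0\right].$$
Let $\epsilon(f)=L_g(f)-\inf L_g$, with the infimum over all measurable scores. It need not be attained, so we define the error of the trained model as
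$$\mathcal E_r(g,B)=\lim_{\epsilon\downarrow0}\ \sup\{R_r(f):\epsilon(f)\le\epsilon\}.$$
We call $g$ *Bayes consistent* if $\mathcal E_1(g,B)\to R_1^*$ as $B\to\infty$, for every $K$ and every distribution satisfying Assumption 3.1.

## 4 THEORETICAL ANALYSIS

We first reduce the loss to one score per class. We then treat $g_2$ and $g_1$ at a fixed batch size, and finally general $g$.

### 4.1 Reduction to One Score per Class

Let $N_k$ count label $k$ among $n$ independent samples. For $s\in(0,\infty)^K$, define
$$X_k=\sum_{j\in[K]\setminus\{k\}}\frac{N_js_j}{s_k},\qquad \Phi_w(s)=\sum_kw_k\,\mathbb E g(X_k).$$
Put $\Phi_w^*=\inf_s\Phi_w(s)$ and $\Delta_w(s)=\Phi_w(s)-\Phi_w^*$.

**Lemma 4.1.** *Let $g$ be admissible, and let $s_k=s(x,y_k)$ be the scores of the random prompts. Then $L_g(f)\ge\mathbb E\Phi_w(s)$ and $\inf L_g=\mathbb E\Phi_w^*$. In particular, $\mathbb E\Delta_w(s)\le\epsilon(f)$.*

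*Proof.* Fix a batch. In each negative class that is present, choose one caption uniformly and replace the other captions of that class by copies of it. This preserves the mean of the argument of $g$, so by concavity it does not increase the expected loss. Given the anchor and all labels, the positive and the chosen captions are independent with laws $\nu_k$. Adding fresh captions for the absent classes proves the inequality.

Equality holds when the scores depend on the caption only through its label. For each image, choose the best of the first $M$ vectors in a countable dense subset of $(0,\infty)^K$. Letting $M\to\infty$ gives $\inf L_g=\mathbb E\Phi_w^*$ by dominated convergence. $\square$

The last construction uses bounded class scores. Unit-norm encoders of dimension $K+1$ with a free temperature realize these: embed a class-$k$ caption as $e_k$, and pad $(\tau\log s_k)_k$ to unit length. Such encoders therefore have the same infimum.

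### 4.2 Guarantees for a Fixed Batch Size

Let $C_B=1+1/(np_{\min})$. Let $\mu_r$ be one minus the sum of the $r-1$ largest $p_k$, so that $\mu_1=1$.

**Theorem 4.2.** *For $g=g_2$, every $f$ and every $r\in[K]$,*
$$R_r(f)\le R_r^*+\frac K{\lambda n}+rK^r\mu_r^{-n}C_B\,\epsilon(f).$$
*Hence $\mathcal E_r(g_2,B)\le R_r^*+K/(\lambda n)$, whatever the class frequencies.*

*Proof.* Fix $w$ and $s$. For an ordering $\sigma$ of the classes, put
$$P_i=\sum_{j<i}p_{\sigma_j},\qquad V(\sigma)=\sum_iw_{\sigma_i}(1-P_i)^n,\qquad V^*=\max_\sigma V(\sigma).$$
Thus $V(\sigma)$ is the probability that the positive's class precedes every other class in the batch.

Order the classes by independent exponential clocks with rates $s_k$. We have
$$1-g_2(X_k)\le\frac{s_k}{s_k+\sum_{j\ne k}\mathbb 1(N_j>0)s_j},$$
and the right side is the probability that $k$ precedes the other classes present. So $1-\Phi_w(s)\le\mathbb EV(\sigma)$. Conversely, sending the successive score ratios along any ordering $\sigma$ to infinity makes $1-\Phi_w$ tend to $V(\sigma)$. Therefore $\Phi_w^*=1-V^*$, and
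$$\mathbb E[V^*-V(\sigma)]\le\Delta_w(s).\tag{2}$$

Now fix an ordering $\sigma$ and a position $i\le r$, and write $m=\sigma_i$. Call the sum of the terms of $V$ from position $i$ onward the *tail*. Let $W$ be the largest tail among orderings that agree with $\sigma$ before position $i$. Placing the most probable remaining class next shows that $W\ge(1-P_i)^nw_{(i)}$.

Compare $\sigma$ with the ordering that moves $m$ to the end. Since $1-p_m-P\le(1-p_m)(1-P)$, the tail of $\sigma$ is at most $(1-P_i)^nw_m+(1-p_m)^nW$. Hence
$$V^*-V(\sigma)\ge(1-P_i)^n\Big[\big(1-(1-p_m)^n\big)w_{(i)}-w_m\Big].$$
We have $1-P_i\ge\mu_r$ and $(1-(1-p_m)^n)^{-1}\le1+1/(np_m)$. Rearranging and summing over $i\le r$ gives
$$\sum_{i\le r}(w_{(i)}-w_{\sigma_i})\le\sum_k\frac{w_k}{np_k}+r\mu_r^{-n}C_B\,(V^*-V(\sigma)).$$

The random ordering starts with the $r$ predicted classes with probability at least $K^{-r}$. By (2), some ordering that starts this way has $V^*-V(\sigma)\le K^r\Delta_w(s)$. Apply the last display to it, take expectations, and use (1) and Lemma 4.1. $\square$

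**Theorem 4.3.** *For $g=g_1$ and every $f$,*
$$R_1(f)\le2R_1^*+\frac{4K}{\lambda n}+6C_B\,\epsilon(f).$$

*Proof.* Fix $w$ and $s$, and write $\Delta=\Delta_w(s)$. Let class $1$ be most probable and let $m$ be predicted. If $m=1$, the conditional error is $1-w_1$. Otherwise it is at most $1=2(1-w_1)+(2w_1-1)$, and we bound $2w_1-1$.

Put $Q=\mathbb E(1+X_1)^{-1}$. Doubling $s_1$ changes $g_1(X_1)$ by at most $-\log2+(1+X_1)^{-1}$, and raises each other $g_1(X_k)$ by at most $\log 2$. Thus
$$(2w_1-1)\log2\le w_1Q+\Delta.\tag{3}$$

Next, halve $s_m$ in the original vector. This raises $g_1(X_m)$ by at most $\log2$ and raises no other term. Let $S=\sum_{j\ne1}N_js_j$, and let $S'$ be the same sum for $n-1$ samples. The term $\mathbb Eg_1(X_1)$ falls by at least
$$\frac12\,\mathbb E\frac{N_ms_m}{s_1+S}=\frac{np_m}2\,\mathbb E\frac{s_m}{s_1+s_m+S'}\ge\frac{np_m}2\,\mathbb E\frac{s_1}{2s_1+S'}\ge\frac{np_mQ}4,$$
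where we used $s_m\ge s_1$. So $w_1np_mQ/4\le w_m\log2+\Delta$. With (3), this gives
$$2w_1-1\le\frac{4w_m}{np_m}+6C_B\Delta.$$
Equation (1) and Lemma 4.1 finish the proof. $\square$

**Remark 4.4.** The $(\alpha,\gamma)$-completeness assumption of [FG] supplies a score that misranks each pair of classes with probability at most $\alpha$. By Markov's inequality, $R_r^*\le(K-1)\alpha/r$, so
$$\mathcal E_r(g_2,B)\le\frac{(K-1)\alpha}r+\frac K{\lambda n}.$$
This improves with $B$, whereas the bound of [FG] contains a term proportional to $B\alpha$. The hypotheses differ: they need a loss close to that of the completeness witness, and we need a loss close to the infimum.

### 4.3 Choice of Function $g$

**Theorem 4.5.** *An admissible $g$ is Bayes consistent if and only if*
$$\lim_{t\to\infty}\frac{g(t^2)}{g(t)}=1.$$
*If this fails, there are a distribution and an image of positive probability with the following property. For infinitely many $B$, every $f$ with sufficiently small $\epsilon(f)$ ranks the classes of that image in strictly increasing order of posterior probability.*

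The proof is in Appendix A.1. Every bounded admissible function is consistent, and so is one that grows like $\log\log t$. No positive power of $\log t$ is consistent.

We can also measure the failure. Call an admissible $g$ *log-like* if it is unbounded and differentiable, and $\varphi(t)=tg'(t)$ is slowly varying, meaning that $\varphi(ut)/\varphi(t)\to1$ for each $u>0$. Define
$$A(u)=g(n)-g(n/u),\qquad D(u)=g(nu)-g(n/u),$$
$$\rho_n=\inf_{u>1}\frac{D(u)}{A(u)},\qquad\rho(g)=\limsup_{n\to\infty}\rho_n.$$
Monotonicity gives $\rho_n\ge1$, and letting $u\downarrow1$ gives $\rho_n\le2$.

**Theorem 4.6.** *Let $g$ be log-like. Fix $p$ and $w$, let $n\to\infty$ along a sequence on which $\rho_n\to\rho$, and suppose that $\Delta_w(s^{(n)})=o(\varphi(n))$.*

*(a) If $w_{(1)}>1-1/\rho$, then $s^{(n)}$ eventually predicts a most probable class.*

*(b) If $w_{(1)}<1-1/\rho$ and all $w_k>0$, then after rescaling $s_k^{(n)}\to\pi_k/p_k$. Here $\pi$ is the unique positive probability vector with*
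$$\pi_k(1-\pi_k)\propto w_k.\tag{4}$$

*Moreover, the smallest constant $C$ such that $\limsup_B\mathcal E_1(g,B)\le CR_1^*$ on every distribution is $\rho(g)$.*

The proof is in Appendix A.1, except for the lower bound on $C$, which is in Section 5.1. Notice that $g$ only sets the threshold: the limit in (b) does not depend on it.

**Remark 4.7.** The function $g_1$ is convex in $\log t$, so $D\ge2A$ and $\rho(g_1)=2$. Its threshold is an absolute majority.

Now suppose that $g(t)=(\log t)^a$ for $t\ge t_0$, where $0<a\le1$. Concavity in $\log t$ makes $D/A$ nonincreasing up to $u=n/t_0$, where it equals $2^a+o(1)$. For larger $u$, it is at least $(g(n^2/t_0)-g(t_0))/g(n)=2^a+o(1)$. Thus $\rho(g)=2^a$.

## 5 CASE STUDY

In this section $\lambda=1$. Both examples have one caption per class and finitely many images, so $\epsilon(f)=\mathbb E\Delta_w(s)$ on them.

### 5.1 Effect of Class Imbalance

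**Definition 5.1** (Example 1). *Take $d\in\{1,2\}$, $0<\theta<1/d$, and integers $J\ge1/\theta$ and $M\ge2$. There are $d$ common classes and $M$ groups of $J$ rare classes. The image $x$ is uniform on $[M]$. Each common class has posterior $\theta$, and a rare class $k$ has posterior*
$$w_k(x)=\frac{1-d\theta}{2J}\Big(\mathbb 1(k\text{ is in group }x)+\frac1M\Big).$$

The common classes are the most probable, so $R_1^*=1-\theta$. The ratio $w_k/p_k$ equals $1$ on common classes, $(M+1)/2$ on group $x$, and $1/2$ elsewhere.

**Without the mask.** CLIP ranks by $w_k/p_k$. With $d=1$, its error is at least $\theta$, which is an unbounded multiple of $R_1^*$ as $\theta\to1$.

Using $g_2$ alone does not help. Let $v_j$ be the ratio $w/p$ of the $j$-th caption in the batch, and let $s_j$ be its score. By a change of measure and symmetry, one minus the unmasked loss equals
$$\frac1B\,\mathbb E\frac{\sum_jv_js_j}{\sum_js_j},$$
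with all captions drawn independently from their marginal. The supremum is $B^{-1}\mathbb E\max_jv_j$. Batches containing exactly two classes show that approaching it requires ranking by $w/p$.

**With the mask and a log-like $g$.** Suppose that $\rho(g)>1$, take $\theta<1-1/\rho(g)$, and follow a sequence on which $\rho_n\to\rho(g)$. By Theorem 4.6(b), the limiting scores are proportional to $(w_k/p_k)/(1-\pi_k)$. For a common class, (4) gives
$$\theta=\frac{\pi_k(1-\pi_k)}{\sum_j\pi_j(1-\pi_j)}\ge\frac{\pi_k}{1+\pi_k},$$
so its score is at most $1/(1-2\theta)$. If $M\ge2/(1-2\theta)$, all of group $x$ outranks the common classes, and the error is at least $1-1/J$.

Letting $J\to\infty$ and $\theta\uparrow1-1/\rho(g)$ proves $C\ge\rho(g)$ in Theorem 4.6. When $\rho(g)=1$, that inequality is trivial. In particular, the factor $2$ in Theorem 4.3 is sharp.

For $g_1$, take $d=2$ and $2\le r\le J$. The top-$r$ error is then at least $2\theta$, while $R_r^*\le1-2\theta$. Letting $\theta\uparrow1/2$ shows that $g_1$ has no constant-factor guarantee for any $r\ge2$.

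### 5.2 Effect of Batch Size

**Definition 5.2** (Example 2). *Take $a>\max\{n,K-1\}$ and $0<\delta<1/2$. Each image $j\in\{2,\dots,K\}$ has probability $1/a$, with $w_j=\delta$ and $w_1=1-\delta$. One further image has the remaining probability, with $w_1=1$.*

For small $\delta$, every admissible loss ranks class $j$ above class $1$ on image $j$. This gives the following lower bound, proved in Appendix A.2.

**Theorem 5.3.** *For every admissible $g$, $K\ge2$, $B\ge3$ and $\zeta>0$, some distribution has*
$$R_1^*\le\zeta\qquad\text{and}\qquad\mathcal E_1(g,B)\ge\min\Big\{1,\frac{K-1}n\Big\}-\zeta.$$

Thus, even if $g$ is chosen with knowledge of $K$ and $B$, it cannot improve on the worst-case excess error of $g_2$ by more than $1/n$.

### 5.3 Effect of Adding the CLIP Loss

The experiments of [FG] minimize $L_{\rm CLIP}+\eta L_g$, where $L_{\rm CLIP}$ is the sum of the two InfoNCE directions. For this objective, the comparison between $g_1$ and $g_2$ reverses.

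**Theorem 5.4.** *Fix $\eta>0$, and let $f_B$ be within $o(1)$ of the infimum of $L_{\rm CLIP}+\eta L_g$ as $B\to\infty$.*

*(a) If $g=g_1$, then $\limsup_BR_1(f_B)\le(2+2/\eta)R_1^*$ on every distribution with $\lambda=1$.*

*(b) If $g$ is bounded, then on Example 1 with $d=1$ we eventually have $R_1(f_B)\ge\theta$, although $R_1^*=1-\theta$.*

The proof is in Appendix A.2. The experiments of [FG] also favor $g_1$. Our theorem is asymptotic, and we do not claim that it explains those measurements.

## 6 CONCLUSION

Masking false negatives changes what CLIP estimates on ambiguous images. With a large batch, the most probable class is always recovered exactly when $g(t^2)/g(t)\to1$, and $t/(1+t)$ recovers it at essentially the best possible rate in $B$. This helps when the test frequencies match the caption frequencies. On a test set reweighted to be balanced, CLIP's likelihood-ratio rule is already optimal, and the learned prior can hurt.

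**Limitations and future work** Our results concern population losses and expressive encoders, and we ran no experiments. For $r\ge2$, the coefficient of $\epsilon(f)$ in Theorem 4.2 is exponential in $B$. We have not shown that the factor $2+2/\eta$ is sharp, nor computed the worst-case ratio for inconsistent functions that are not log-like.

## A MISSING PROOFS

### A.1 Proof of Results in Section 4

Put $c=p_{\min}/2$, and let $\mathcal G$ be the event that $N_k\ge cn$ for all $k\in[K]$. Hoeffding's inequality gives $\Pr[\mathcal G^c]\le Ke^{-2c^2n}$.

For a score vector $s$, let $m$ be the predicted class, and let $t\ge1$ be the ratio of the largest score to the second largest. On $\mathcal G$,
$$X_m\ge cn/t,\qquad X_k\ge cn\,s_m/s_k\ge cnt\quad(k\ne m).\tag{5}$$
By Lemma 4.1, it follows that
$$L_g(f)\ge\Pr[\mathcal G]\,g(cn)\,R_1(f).\tag{6}$$

**Lemma A.1.** *Let $K\ge3$ and all $w_k>0$. Put*
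$$\Psi(s)=\sum_kw_k\log\frac{\sum_{j\ne k}p_js_j}{s_k},\qquad\pi_k=\frac{p_ks_k}{\sum_jp_js_j}.$$
*Then $s$ minimizes $\Psi$ if and only if (4) holds. There is at most one minimizer up to scale.*

*Proof.* The $k$-th term is convex in $\log s$, and is affine only along directions that are constant on $[K]\setminus\{k\}$. As $K\ge3$, the sum is strictly convex modulo constant vectors. Up to an additive constant, $\Psi=\sum_kw_k\log((1-\pi_k)/\pi_k)$. Its stationary points on the simplex are those where $w_k/(\pi_k(1-\pi_k))$ does not depend on $k$. $\square$

*Proof of Theorem 4.5.* **Sufficiency.** Give a most probable class the score $n^2$, and all other classes the score $1$. This shows that $\inf L_g\le1/n+R_1^*g(n^3)$. Applying the hypothesis three times gives $g(n^4)/g(\sqrt n)\to1$, so $g(n^3)/g(cn)\to1$. Consistency follows from (6).

**Necessity.** If the condition fails, there is $\delta\in(0,1)$ with $g(e^T)\le(1-\delta)g(e^{2T})$ along a sequence $T\to\infty$. All limits below are along this sequence.

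*Step 1: a scale at which $g$ lies nearly above a logarithm.* Put $H(v)=g(e^{Tv})/g(e^{2T})$. This function is continuous, nonnegative and nondecreasing, with $H(1)\le1-\delta$ and $H(2)=1$. Consider the parabolas
$$P_a(v)=1-\delta+\delta a/3-4(v-a)^2,\qquad1\le a\le5/2.$$
They are all below $1$. Also $P_1(1)>H(1)$, while $P_{5/2}<H$ everywhere.

Let $a$ be the largest parameter for which $P_a(v_0)\ge H(v_0)$ at some $v_0$. It exists by compactness, since any such point has $|v_0-a|\le1/2$. Maximality implies that $P_a\le H$, with equality at $v_0$, and that $\partial_aP_a(v_0)\le0$. The last inequality says that
$$\omega:=P_a'(v_0)=8(a-v_0)\ge\delta/3.$$

Define
$$\xi=e^{Tv_0},\qquad\kappa=\frac{\omega g(e^{2T})}T,\qquad h(u)=\frac{g(\xi e^u)-g(\xi)}\kappa,$$
and put $\Lambda=\delta T/24$ and $C_0=72/\delta^2$. Since $v_0\ge1/2$, we have $\xi\ge e^{T/2}$. The inequalities $H\ge P_a$, $H\ge0$ and $H(v_0)\le1$ give
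$$h(u)\ge u-\frac{u^2}{2\Lambda},\qquad h(u)\ge-C_0\Lambda.\tag{7}$$
As $h$ is nondecreasing, for $u\ge0$ we obtain
$$h(u)\ge\tfrac12\min\{u,\Lambda\},\qquad h(-u)\ge-C_0\min\{u,\Lambda\}.\tag{8}$$

*Step 2: the distribution.* Choose a large $K$ and a nearly uniform probability vector $\pi$ with distinct entries below $1/2$, such that the probability vector $w$ defined by (4) has $w_{(1)}\le1/(8C_0)$. Set $p_k=b\pi_k/(1-\pi_k)$, with $b$ chosen so that $\sum_kp_k=1$. These choices depend only on $\delta$.

Use one caption per class and two images. The first image has probability $p_{\min}$ and posterior $w$. The second has posterior $(p-p_{\min}w)/(1-p_{\min})$. The class frequencies are then $p$.

By Lemma A.1, $s_k^\circ=1-\pi_k$ is the unique minimizer of $\Psi$ up to scale. It orders the classes in exactly the reverse order of $w$. Moreover, $\sum_{j\ne k}p_js_j^\circ/s_k^\circ=b$ for every $k$, so $\Psi(s^\circ)=\log b$.

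Take $n=\lfloor\xi/b\rfloor$. At $s^\circ$, each $\mathbb EX_k=nb\le\xi$, so Jensen's inequality gives $\Phi_w^*\le g(\xi)$.

*Step 3: convergence to $s^\circ$.* Let $s=s^{(n)}$ satisfy $\Delta_w(s)=o(\kappa)$. Then
$$\sum_kw_k\,\mathbb E\,h(\log(X_k/\xi))\le o(1).\tag{9}$$
By (7), the event $\mathcal G^c$ contributes at least $-o(1)$, because $\Lambda=O(\log n)$. So (5) gives, for a constant $c_0\ge0$,
$$w_mh(-\log t-c_0)+\sum_{k\ne m}w_k\,h\big(\log(s_m/s_k)-c_0\big)\le o(1).$$
Suppose that $t\to\infty$ along a subsequence, and put $z=\min\{\log t,\Lambda\}$. By (8), the left side is at least $-(z+c_0)/8+(z-c_0)/4$, which tends to infinity. Hence $t$ is bounded. Each term is now bounded below, and therefore also above. Since $\Lambda\to\infty$, (8) shows that every ratio $s_m/s_k$ is bounded.

Normalize $s_m=1$, and let $s^\infty$ be any limit point. On $\mathcal G$, the variables $X_k/\xi$ lie in a fixed compact subset of $(0,\infty)$. The law of large numbers, (7) and (9) give $\Psi(s^\infty)\le\log b$. Hence $s^\infty\propto s^\circ$.

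So for all large $n$ in our sequence, every $f$ with $\epsilon(f)\le\kappa/n$ reverses the order on the first image. Its excess error is at least $p_{\min}(w_{(1)}-w_{(K)})>0$. $\square$

*Proof of Theorem 4.6.* A measurable slowly varying function satisfies $\varphi(uv)/\varphi(v)\to1$ uniformly for $u$ in compact subsets of $(0,\infty)$, and $v\varphi(v)\to\infty$ (Bingham et al., 1987, Chapter 1). Integrating the first fact gives, with the same uniformity,
$$g(uv)-g(v)=(1+o(1))\,\varphi(v)\log u\qquad(v\to\infty).\tag{10}$$
The second gives $n\Pr[\mathcal G^c]=o(\varphi(n))$. We also have $\varphi(n)\le g(n)\le n$.

If $u\to\infty$ together with $n$, then
$$\varphi(n)=o(A(u)),\quad g(nu)-g(cnu)=o(D(u)),\quad g(n/u)-g(cn/u)=o(D(u)).\tag{11}$$
To see this, fix $U>1$. Eventually $A(u)\ge A(U)$, and $D(u)$ is at least both $g(nu)-g(nu/U)$ and $g(Un/u)-g(n/u)$. Apply (10) and let $U\to\infty$. This covers the third claim on subsequences where $n/u\to\infty$. Where $n/u$ is bounded, its left side is bounded and $D(u)\to\infty$.

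Put $q=1-w_{(1)}$. Giving a most probable class the score $u\ge1$, and the others the score $1$, shows that $\Phi_w^*\le g(n)-A(u)+qD(u)$. In particular, $\Phi_w(s^{(n)})=O(n)$. Dividing by $\Pr[\mathcal G]$ therefore changes it by $o(\varphi(n))$, and (5) gives, uniformly in $u\ge1$,
$$w_mg(cn/t)+\sum_{k\ne m}w_k\,g(cns_m/s_k)\le g(n)-A(u)+qD(u)+o(\varphi(n)).\tag{12}$$
Every subsequence has a further subsequence in one of the following two cases.

*Case 1: $t\to\infty$.* By (11), the left side of (12) is at least
$$g(n)-A(t)+(1-w_m-o(1))D(t).$$
Taking $u=t$ gives $1-w_m\le q+o(1)$, so $m$ is eventually a most probable class. Taking $u=1$ gives $(q-o(1))D(t)\le A(t)$, so $q\le1/\rho$.

*Case 2: $t$ is bounded.* By (10), the left side of (12) is at least $g(n)-O(\varphi(n))$. Therefore
$$\sup_{u\ge1}\,[A(u)-qD(u)]=O(\varphi(n)).\tag{13}$$
We claim that $q\ge1/\rho$. Suppose not. If $\rho=2$, then for each fixed $u$ the bracket is $(1-2q+o(1))\varphi(n)\log u$, which contradicts (13) for large $u$. If $\rho<2$, choose $u_n$ with $D(u_n)/A(u_n)\to\rho$. By (10), $D/A\to2$ uniformly for bounded $u>1$, so $u_n\to\infty$. The bracket at $u_n$ is $(1-q\rho+o(1))A(u_n)$, which contradicts (13) by (11).

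Under (a), only Case 1 can occur, which proves (a).

Under (b), only Case 2 can occur, and $K\ge3$ because $w_{(1)}<1/2$. Use (12) with $u=1$. Every value of $g$ on its left side is at least $g(n)-O(\varphi(n))$, so each is also at most $g(n)+O(\varphi(n))$. By (10) and monotonicity, all score ratios are bounded. For bounded ratios, (10) and the law of large numbers give
$$\frac{\Phi_w(s)-g(n)}{\varphi(n)}\to\Psi(s)$$
uniformly, since $\mathcal G^c$ contributes $o(1)$. Every normalized limit point thus minimizes $\Psi$, and Lemma A.1 proves (b).

Finally, let $\epsilon(f_n)=o(\varphi(n))$. By Lemma 4.1, every subsequence has a further subsequence on which $\rho_n\to\rho\le\rho(g)$ and $\Delta_w(s)/\varphi(n)\to0$ almost surely. Where $q<1/\rho$, the conditional error is eventually $q$, by (a). Elsewhere it is at most $1\le\rho q$. The reverse Fatou lemma gives $\limsup R_1(f_n)\le\rho(g)R_1^*$. Section 5.1 gives the matching lower bound. $\square$

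### A.2 Proof of Results in Section 5

*Proof of Theorem 5.3.* In Example 2, $p_j=\delta/a$ for $j\ge2$, and $R_1^*=(K-1)\delta/a$. Fix the image $j$, and put
$$u=s_j/s_1,\qquad F(u)=n\,g(u)+a\,g(n/u).$$
As $\delta\to0$, uniformly in $s$,
$$\Phi_w(s)\ge(1-\delta)\Pr[N_j\ge1]\,g(u)+\delta\Pr[N_1=n]\,g(n/u)\ge(1-o(1))\frac\delta aF(u).$$
Sending all other scores to zero and using $g(N_ju)\le N_jg(u)$ gives $\Phi_w^*\le(\delta/a)\inf F$.

We claim that $\inf_{u\le1}F(u)>\inf F$. If $g(n)>g(1)$, then for $u\le1$,
$$F(u)-F(n/u)=(a-n)\big(g(n/u)-g(u)\big)\ge(a-n)(g(n)-g(1))>0.$$
Otherwise, $g$ is constant on $[1,\infty)$, because it is concave and $n\ge2$. For $u\le1$, we then have $F(u)\ge ag(1)>ng(1)=\lim_{v\to\infty}F(v)$.

So for small $\delta$, every $f$ with sufficiently small $\epsilon(f)$ has $s_j>s_1$ on each image $j$. Its error is at least $(K-1)(1-\delta)/a$. Take $a$ close to $\max\{n,K-1\}$, and then take $\delta$ small. $\square$

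*Proof of Theorem 5.4.* We use two standard facts about each direction of the CLIP loss. It is at least $\log B-I(x;y)$ (Poole et al., 2019). It is minimized by the density ratio, which gives the posterior of the positive's position (van den Oord et al., 2018). Here the density ratio is $s_k=w_k/p_k$, and $I(x;y)\le\log K$.

(a) Compare $f_B$ with the score that equals $n$ on captions of the Bayes class and $1$ elsewhere. For this score, each CLIP direction is at most $\log B+R_1^*\log n$, and $L_{g_1}\le\log2+2R_1^*\log n$. With (6), we obtain
$$(1-o(1))\,\eta R_1(f_B)\log n\le(2+2\eta)R_1^*\log n+O(1).$$
Dividing by $\eta\log n$ proves (a).

(b) Let $L'$ be the image-to-text direction. Comparison with the density ratio gives
$$L'(f_B)-\min L'\le\eta\big(\sup g-L_g(f_B)\big)+o(1).\tag{14}$$
A constant score shows that $\min L'\le\log B$, so $L'(f_B)-\log B$ is bounded above. This quantity is an average over images and classes, with fixed positive weights, of
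$$\mathbb E\log\frac{s_k+\sum_jN_js_j}{Bs_k}\ \ge\ \Pr[\mathcal G]\log\frac{cn\,s_m}{Bs_k}-\Pr[\mathcal G^c]\log B.$$
Hence the score ratios on each image are bounded. Every $X_k$ then tends to infinity in probability, so $L_g(f_B)\to\sup g$, and the right side of (14) tends to zero.

For bounded ratios, the contribution of an image to $L'-\log B$ converges uniformly to $\sum_kw_k\log(\sum_jp_js_j/s_k)$. By Gibbs' inequality, its only minimizers are $s\propto w/p$. Thus $f_B$ eventually ranks group $x$ above the common class on every image, and its error is at least $\theta$. $\square$
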